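# The Optimal Time-Accuracy Tradeoff in Nonparametric Prediction: From $\log\log n$ to a Root of $n$

Claude

*Autonomous unpublished manuscript*

## Abstract

On data of low intrinsic dimension, a Lipschitz regression function can be predicted at the minimax rate with $O(\log n)$ distance evaluations per query. This suggests that fast prediction has no statistical cost. We show that for smoother functions it does have a cost, and we determine that cost up to constant factors.

Suppose the inputs lie on an unknown set of dimension $d$ and regularity $\gamma$, in a Euclidean space of arbitrarily high dimension. The learner sees $m$ inputs, $n$ of them labeled, and may spend time $T$ per query. Once $T$ suffices to locate the query among the data, the optimal excess risk is of order

$$n^{-2s/(2s+d)}+\frac{m^{-2\gamma/d}}{T},$$

where $s$ is the usable smoothness of the regression function. The lower bound is unconditional and allows unlimited training time and memory. The same law holds whether the query is accessed through its distances to the training inputs or through its coordinates.

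It follows that the fastest minimax predictor makes order $\log\log n$, $\log n$, or an explicit root of $n$ distance evaluations, depending on $d$, $\gamma$ and $s$. In the last regime unlabeled data cannot improve the minimax rate, but they reduce the time needed to reach it.

## 1. Introduction

A nonparametric predictor is trained once and then evaluated many times, so its cost per query often decides whether it is usable. A kernel or local polynomial estimate with a well-tuned bandwidth consults a number of sample points that grows as a root of the sample size $n$. How much of this work is needed to keep the accuracy?

Kpotufe and Verma (2017) studied this question for Lipschitz regression functions on spaces of doubling dimension $d$. Their method, *Netting*, quantizes the sample by a net, and keeps the rate $n^{-2/(2+d)}$ with $O(\log n)$ distance evaluations. Their result is a guarantee for one method at one level of smoothness. It leaves open whether logarithmic time always suffices for minimax accuracy, and what the best accuracy is under a given time budget.

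We answer both questions for Euclidean data, at all orders of smoothness. Three exponents describe the problem: the dimension $d$ of the support, its regularity $\gamma$, and the smoothness $\beta$ of the regression function. Every doubling set has regularity $\gamma=1$, and a manifold of positive reach has $\gamma=2$. With $n$ labels, $m\ge n$ inputs and time $T$ per query, the optimal risk, uniformly over the ambient dimension, is

$$\Phi(n,m,T)\doteq n^{-2s/(2s+d)}+\frac{m^{-2\gamma/d}}{T},\qquad s\doteq\min\{\beta,\ 2\gamma,\ \gamma+d/2\}. \tag{1}$$

This holds for all $T$ above a polylogarithmic threshold. In one boundary case for the exponents, our bounds differ by a logarithm.

The first term of (1) is statistical. The second is the price of predicting quickly, and is the subject of this paper. It has three consequences.

First, *logarithmic time does not always suffice*. For $m=n$, minimax accuracy requires time polynomial in $n$ exactly when $1/s<1/\gamma-2/d$. This happens already for twice differentiable functions on doubling sets of dimension above four.

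Second, *logarithmic time is not always needed*. Outside the polynomial regime, the optimal number of distance evaluations is of order $\log n$ if $\gamma=1$, so Netting is optimal in its setting. It falls to $\log\log n$ as soon as $\gamma>1$.

Third, *inputs and time can be exchanged*. Multiplying the number of inputs by $2^{d/(2\gamma)}$ has the same effect on (1) as doubling the time budget, and the new inputs need no labels.

Section 2 reviews earlier work. Section 3 states the results and explains the ideas behind them, and Section 4 describes a predictor that attains (1). The proofs are in the appendix.

## 2. Related Work

### 2.1 Tradeoffs in General

Most work on tradeoffs between computation and accuracy concerns training (e.g. Chandrasekaran and Jordan, 2013). For kernel machines, Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) bound from below the number of kernel evaluations needed to train. Urner et al. (2011) proposed using unlabeled data to speed up prediction, by learning a classifier from a prescribed class of fast ones. Formula (1) gives the optimal rate of this exchange in a nonparametric model.

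Errors of order $1/T$ are familiar from linear prediction. They arise when one samples $T$ coordinates (Clarkson et al., 2012), projects on $T$ random landmarks (Balcan et al., 2006), or keeps $T$ support vectors (Cotter et al., 2013). Limits on prediction from few attributes appear in Cesa-Bianchi et al. (2011) and Bullins et al. (2016). These results make no use of intrinsic dimension. We show that it improves the $1/T$ error by exactly the factor $m^{-2\gamma/d}$. Up to logarithms, this is the squared accuracy with which a $C^\gamma$ manifold can be estimated (Aamari and Levrard, 2019).

### 2.2 Tradeoffs in Nonparametric Prediction

The closest work is that of Kpotufe and Verma (2017), which builds on Kpotufe (2009). Other fast predictors use Lipschitz extension (Gottlieb et al., 2017), denoised subsamples (Xue and Kpotufe, 2018) or hashing (Efremenko et al., 2020). These works give upper bounds, with rates for smoothness at most one. Smoother functions on manifolds are treated by Bickel and Li (2007) and by Liao et al. (2021). The latter fit polynomials on the multiscale flats of Allard et al. (2012), and our predictor has the same skeleton. Neither paper gives a lower bound on prediction time.

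For nearest neighbor *search*, Krauthgamer and Lee (2004, 2005) prove upper and lower bounds on distance evaluations. Arya et al. (2026) show what is gained by storing auxiliary points, and Herold et al. (2025) study search that reads few coordinates. Lower bounds for search do not apply to prediction, since a predictor need not find a neighbor. Our polynomial lower bound has a different source: it holds on sets where search takes logarithmic time or less.

When $s=\beta$, the first term of (1) is the rate of Stone (1982). The caps $2\gamma$ and $\gamma+d/2$ appear because our constants may not depend on the ambient dimension. The second cap corresponds to the known entropy of convex hulls of smoothly parameterized sets (Siegel and Xu, 2024). We prove the statistical bound in full, because we need an estimator of a special form and no logarithmic loss.

## 3. Overview of Theoretical Results

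### 3.1 Preliminaries

Let $(X_i,Y_i)$ be i.i.d. from an unknown distribution $P$. The learner sees $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, where $m\ge n$. The usual supervised setting is $m=n$. The query $X$ is an independent draw from the same marginal.

The parameters $d\ge1$, $\gamma\ge1$, $\beta>0$ and the integer $A$ below are fixed and known. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these four. In particular **they never depend on the ambient dimension $D$**.

#### 3.1.1 Input Space $\mathcal X$

A *flat* is an affine subspace, and $B(x,r)$ is a closed Euclidean ball. An *$\epsilon$-packing* is a set whose pairwise distances exceed $\epsilon$. An *$\epsilon$-net* of a set is a maximal $\epsilon$-packing in it.

**Assumption 1** *The input lies in a compact set $\mathcal X\subset B(0,1/2)\subset\mathbb R^D$. For all $x\in\mathcal X$ and $0<\epsilon\le r$:*

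*(a) every $\epsilon$-packing of $\mathcal X\cap B(x,r)$ has at most $A(r/\epsilon)^d$ points;*

*(b) $\mathcal X\cap B(x,r)$ lies within distance $Ar^\gamma$ of a flat through $x$ of dimension at most $A$.*

A set of doubling dimension $d$ satisfies (a) with $A\ge4^d$. Part (b) is vacuous for $\gamma=1$. Compact $d$-dimensional $C^\gamma$ manifolds satisfy both parts for some $A$, because a Taylor polynomial of a chart takes values in a flat of bounded dimension. We assume nothing about the distribution of $X$ on $\mathcal X$.

#### 3.1.2 Output Space $\mathcal Y$

Let $k\doteq\lceil\beta\rceil-1$. Derivatives are measured in operator norm.

**Assumption 2** *We have $Y\in[-1,1]$. The regression function $f(x)=\mathbb E[Y|X=x]$ extends to $B(0,2)$, where $\|\nabla^if\|\le1$ for $0\le i\le k$ and $\|\nabla^kf(x)-\nabla^kf(x')\|\le\|x-x'\|^{\beta-k}$.*

We write $\mathcal P_D$ for the distributions that satisfy both assumptions in $\mathbb R^D$.

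#### 3.1.3 Excess Risk

The excess risk of a regression estimate is $\mathbb E\|\hat f-f\|^2\doteq\mathbb E(\hat f(X)-f(X))^2$. The expectation covers the sample, the query and any internal randomness. In classification $Y\in\{\pm1\}$, and the excess error of the classifier $\operatorname{sign}\hat f$ is

$$\mathbb E\,|f(X)|\,\mathbb 1[\operatorname{sign}\hat f(X)\ne\operatorname{sign}f(X)]\ \le\ \big(\mathbb E\|\hat f-f\|^2\big)^{1/2}. \tag{2}$$

We therefore prove upper bounds for regression and lower bounds for classification.

#### 3.1.4 Prediction Time

**Definition 1 (Probes)** *A predictor learns about a query $x$ only through probes, which it may choose adaptively and at random. A* distance probe *returns $\|x-X_i\|$ for a chosen $i\le m$. A* coordinate probe *returns a chosen coordinate of $x$. The* time *of a predictor is its worst-case number of probes, memory accesses and real arithmetic operations, including comparison and rounding.*

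Distance probes are the unit of cost in Kpotufe and Verma (2017). They also count the kernel evaluations of any machine with a radial kernel centered at training inputs. With coordinate probes, time is ordinary running time on a vector stored in memory. Our lower bounds count only probes, while our upper bounds count all operations.

### 3.2 Results and Key Insights on Tradeoffs

#### 3.2.1 Main Results

Put $b\doteq\min\{\beta,2\gamma\}$, so that $s=\min\{b,\gamma+d/2\}$, and let

$$\ell_n\doteq\log n\ \text{ if }\gamma=1,\qquad \ell_n\doteq\log\log n\ \text{ if }\gamma>1.$$

We assume $b\ne\gamma+d/2$. In the case of equality all lower bounds remain valid, and the first term of the upper bounds gains a factor $\log n$. The lower bounds require $A\ge A_0(d,\gamma)$.

**Theorem 2** *Let $m\ge n\ge C$, and let $\Phi$ be as in (1).*

1. Lower bound: *let $T\ge1$ and $D\ge C(n+T)$. For every learner whose predictor makes at most $T$ probes, of either or both kinds,*
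$$\sup_{P\in\mathcal P_D}\mathbb E\|\hat f-f\|^2\ge c\,\Phi(n,m,T).$$
*The bound $c\,m^{-2\gamma/d}/T$ holds as soon as $D\ge4T+\lceil d\rceil$, even for a fixed linear $f$ known to the learner.*

2. Distance probes: *for every $D$ and every $T\ge C\ell_n$, there is a learner whose predictor uses only distance probes, runs in time $T$, and satisfies*
$$\sup_{P\in\mathcal P_D}\mathbb E\|\hat f-f\|^2\le C\,\Phi(n,m,T).$$

3. Coordinate probes: *the same upper bound holds with only coordinate probes, for every $T\ge C\log^2n$.*

4. Classification: *items 1 to 3 hold for the excess classification error, with each bound replaced by its square root.*

The two terms of $\Phi$ are equal when $T$ equals

$$\tau\doteq n^{2s/(2s+d)}\,m^{-2\gamma/d}.$$

The first factor is the typical number of labeled points in a ball whose radius is the optimal bandwidth. The second is the most that preprocessing can save.

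**Corollary 3 (The fastest minimax predictor)** *Fix a sufficiently large constant $K$, and require risk at most $Kn^{-2s/(2s+d)}$ on $\mathcal P_D$. For large $n$, with constants that may depend on $K$, the following hold.*

1. *With distance probes, the least time that suffices for all $D$ is $\asymp\ell_n+\tau$.*
2. *With coordinate probes and any given $D$, the least time is between $c\min\{D,\tau\}$ and $C(\min\{D,\tau\}+\log^2n)$.*

| Support | Smoothness | Minimax risk | Optimal time |
|---|---|---|---|
| $\gamma=1$ | $\beta=1$ | $n^{-2/(2+d)}$ | $\log n$ |
| $\gamma=1$, $d>4$ | $\beta=2$ | $n^{-4/(4+d)}$ | $n^{2(d-4)/(d(d+4))}$ |
| $\gamma=2$ | $\beta\le2$ | $n^{-2\beta/(2\beta+d)}$ | $\log\log n$ |
| $\gamma=2$, $d>8$ | $\beta=4$ | $n^{-8/(8+d)}$ | $n^{4(d-8)/(d(d+8))}$ |

Table 1: Instances of Corollary 3 with distance probes and $m=n$.

Since $s\le2\gamma$, having $m=n^2$ inputs always removes the polynomial term.

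Quantization methods often use synthetic centers, such as cell means, in place of training inputs. With polynomially many centers chosen without the labels, this gains at most a logarithmic factor.

**Proposition 4 (Arbitrary quantization)** *Suppose that, before seeing the labels, the learner chooses any $W\ge m$ points of $\mathbb R^D$, the inputs among them. Allow $T$ probes of coordinates or of distances to these points. If $D\ge CT\log(W+T)$, the worst-case regression risk is at least $c\,m^{-2\gamma/d}/(T\log(W+T))$.*

Centers that depend on the labels can encode a gradient of $f$, and then a few distances suffice. However, computing these distances requires reading coordinates, and Theorem 2 applies to that cost.

The law also extends to data that lie only near a structured set.

**Corollary 5 (Noisy inputs)** *Suppose that $\mathcal X\subset B(0,1/2)$ is only required to lie within a known distance $\sigma\le cn^{-\gamma/(2s+d)}$ of a set satisfying Assumption 1. Then Theorem 2 holds with $m^{-2\gamma/d}$ replaced by $m^{-2\gamma/d}+\sigma^2$.*

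Thus, whenever $s>\gamma$, noise too small to change the minimax rate can force polynomial prediction time, for any $d$ and any $m$.

#### 3.2.2 Why Accuracy Costs Time

When $m$ inputs are spread evenly over the support, a constant fraction of it consists of patches of radius about $m^{-1/d}$ that contain no input. Over such a patch, a set of regularity $\gamma$ can bulge by about $m^{-\gamma/d}$. Let each bulge point along one of $4T$ coordinate axes, chosen at random. Let $f$ be linear, with slope of order $\pm1/\sqrt T$ along these axes.

The value of $f$ on a bulge is then of order $\pm m^{-\gamma/d}/\sqrt T$, and its sign depends on the axis. A probe of either kind tests only one axis, so $T$ probes usually miss it. The learner may know $f$ exactly and still be unable to evaluate it in time. For integer $d$, this support is a $C^\gamma$ graph over a cube, with the uniform distribution on the cube.

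#### 3.2.3 Attaining the Tradeoff

Our predictor, *Flat-Netting*, attaches a flat to every center in a hierarchy of nets. The flats serve three purposes.

**Search.** If the query is within $r$ of a center, its projection on that center's flat typically locates it to within $r^\gamma$. Repeating this step takes $O(\log\log n)$ probes when $\gamma>1$, as in interpolation search (Yao and Yao, 1976).

**Fit.** At the bandwidth $h$, a polynomial on the flat misses the normal displacement of the query, which has size $h^\gamma$. When $\beta>\gamma$ we add a term linear in this displacement. Its coefficients are $D$-dimensional, so we share them between cells through a multiscale penalty. In each cell, the resulting estimate depends on only $O(1)$ linear functionals of the query.

**Evaluation.** To evaluate these functionals we use flats at the scale $m^{-1/d}$, far below the bandwidth. What remains of the query has norm about $m^{-\gamma/d}$, and we project it on about $T$ remainders of training inputs. Bessel's inequality then gives the error $m^{-2\gamma/d}/T$. The number of remainders is the knob that trades time for accuracy, and changing it does not require refitting.

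## 4. Detailed Instantiation of Flat-Netting

This section uses distance probes. Appendix A.4 gives the changes for coordinate probes.

We may assume $m\le\lceil n^d\rceil$, since further inputs do not change the order of $\Phi$. Split the data into a set $S_0$ of $\lfloor n/2\rfloor$ labeled points and three sets $S_1,S_2,S_3$ of $m'=\lfloor m/6\rfloor$ inputs each, all disjoint. Put

$$r_j=2^{-j},\quad J=\Big\lceil\frac{\log_2n}{2s+d}\Big\rceil,\quad h=r_J,\quad L=\Big\lceil\frac{\log_2m}{d}\Big\rceil,\quad C_1=2^{A+1}13^\gamma A.$$

Then $J\le L=O(\log n)$.

We convert distances into inner products as follows. If $v=\sum_ac_aX_a$ with $\sum_ac_a=0$, then for any point $q$,

$$2\langle v,x-q\rangle=\sum_ac_a\big(\|q-X_a\|^2-\|x-X_a\|^2\big). \tag{3}$$

Consider a flat spanned by $O(1)$ training inputs. By (3), time $O(1)$ gives the coordinates of the projection of $x$ on this flat, and hence also the distance from $x$ to it.

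### 4.1 Obtaining Nets and Flats

For $0\le j\le L$, let $Q_j$ be an $r_j$-net of $S_1$. Thus $|Q_0|=1$ and $|Q_j|\le Ar_j^{-d}$. The points of $Q_j$ are the *nodes* of level $j$, and nodes at different levels are regarded as distinct. Give each node of level $j+1$ a parent in $Q_j$ within distance $r_j$. A *leaf* is a node of level $L$. It lies within $2r_j$ of its ancestor at level $j$.

> **Algorithm 1: the flat $F_q$ of a node $q\in Q_j$**
>
> Initialize $F\leftarrow\{q\}$.
>
> Repeat $A$ times, stopping early if $S_2\cap B(q,13r_j)\subset F$: select the point of $S_2\cap B(q,13r_j)$ farthest from $F$, breaking ties by index, and replace $F$ by the affine hull of $F$ and that point.
>
> Return $F_q\leftarrow F$.

### 4.2 Locating a Query

> **Algorithm 2: the leaf of a query $x$**
>
> Start at the root. While the current node $q$ has level $j<L$, put $j'=\min\{L,\lfloor\gamma j-\log_2C_1\rfloor\}$ and take one of two steps.
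>
> - *Short step*, if $j'\le j+1$. Move to the node of $Q_{j+1}\cap B(q,7r_j)$ nearest to $x$.
> - *Long step*, otherwise. Project $x$ on $F_q$, and round the projection to a point $\bar p$ of a fixed grid in $F_q$, with error at most $r_{j'}$. Move to the node of $Q_{j'}$ nearest to $\bar p$, found in a precomputed table.
>
> Among the visited nodes, take the one nearest to $x$. Return a precomputed leaf within distance $r_L$ of it.

Write $q_j(x)$ for the level-$j$ ancestor of the returned leaf, $F_j(x)$ for its flat, and $\pi_j$ for the orthogonal projection on that flat. We call $q_J(x)$ the *cell* of $x$.

**Definition 6** *A point $x$ is* covered *at level $j$ if $\operatorname{dist}(x,S_1)\le r_j$ and $\operatorname{dist}(x,F_q)\le C_1r_j^\gamma$ for every $q\in Q_j\cap B(x,13r_j)$. Let $j^*(x)$ be the largest $j\le L$ such that $x$ is covered at all levels up to $j$. The search* succeeds *if it returns a leaf within $11r_{j^*(x)}$ of $x$. Put $\kappa(x)=j^*(x)$ if it succeeds, and $\kappa(x)=0$ otherwise.*

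Every $x\in\mathcal X$ is covered at level $0$. By the definition and the bound on distances to ancestors,

$$\|x-q_j(x)\|\le13r_j\quad\text{and}\quad\operatorname{dist}(x,F_j(x))\le C_1r_j^\gamma\qquad\text{for all }j\le\kappa(x). \tag{4}$$

Let $G=\{x\in\mathcal X:\kappa(x)\ge J\}$. Membership in $G$ is needed only during training.

### 4.3 Fitting the Labels

Fix a cell $q=q_J$ with ancestors $q_0,\dots,q_J$. For $p\in F_J$ define

$$\xi_j(p)=\Big(\frac{\pi_jp-q_j}{r_j},\ \frac{\pi_jp-\pi_{j-1}p}{r_j^\gamma}\Big),$$

omitting the second component when $j=0$. Both components are parallel to the affine hull of $F_j\cup F_{j-1}$ (of $F_0$ when $j=0$). This hull has dimension at most $2A+1$ and depends only on the node $q_j$. We express the components in an orthonormal basis fixed for that node.

For $x$ in the cell $q$, and $p=\pi_Jx$, our model is

$$g(x)=U_q(p)+\langle\Gamma_q(p),x-p\rangle,\qquad\Gamma_q(p)=\sum_{j=0}^JH_{q_j}(\xi_j(p)). \tag{5}$$

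Here $U_q$ is a real polynomial and each $H_{q_j}$ is an $\mathbb R^D$-valued polynomial, all of degree at most $k$. The polynomial $H_{q_j}$ is shared by all cells below $q_j$. If $\beta\le\gamma$, we set every $H_{q_j}$ to zero.

Write $|\cdot|$ for the Euclidean norm of the coefficients of a polynomial. For $U_q$ and $\Gamma_q$, the variables are orthonormal coordinates $u$ of $p-q$. Let $\hat g$ minimize

$$\sum_{(X_i,Y_i)\in S_0,\ X_i\in G}(Y_i-g(X_i))^2+\sum_{j=0}^J\lambda_j\sum_{q'\in Q_j}|H_{q'}|^2,\qquad\lambda_j=\sqrt n\,h^\gamma r_j^{\gamma+d/2-b},$$

subject to $|U_q|\le C_2$ and $|\Gamma_q|\le C_2$ in every cell. The constant $C_2$ is given by Lemma 11. This is a convex program.

Since $x-p$ is orthogonal to $F_J$, we have $\langle a,x-p\rangle=\langle a^\perp,x-q\rangle$, where $a^\perp$ is the component of $a$ orthogonal to $F_J$. Apply this to each coefficient $a$ of $\Gamma_q$. In the cell $q$ we obtain

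$$\hat g(x)=\Psi_q\big(\langle v_{q,1},x-q\rangle,\dots,\langle v_{q,K_0},x-q\rangle\big), \tag{6}$$

where $K_0\le C$, $\|v_{q,i}\|\le1$, and $\Psi_q$ is a polynomial with bounded degree and coefficients. The arguments of $\Psi_q$ lie in $[-1,1]$ for all $x\in\mathcal X$. On that cube, $\Psi_q$ is bounded by $C$ and is $C$-Lipschitz.

### 4.4 Prediction Procedure

Say that level $j$ *passes* if $\operatorname{dist}(x,F_j(x))\le C_1r_j^\gamma$. Level $0$ passes, and we declare that level $L+1$ fails. In time $O(\log\log n)$, bisection finds a level $i(x)$ that passes while $i(x)+1$ fails. By (4), $i(x)\ge\kappa(x)$. The *remainder* of $x$ is $z(x)=x-\pi_{i(x)}x$, and its *group* is the pair $(q_J(x),i(x))$.

Let $t=\lfloor cT\rfloor$. During training, do the following for each group. If it contains $N$ points of $S_3$, draw $\hat t$ uniformly from $\{0,\dots,\min(t,N)\}$. Let $\Pi$ be the orthogonal projector on the span of the remainders of the first $\hat t$ of these points.

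> **Algorithm 3: Flat-Netting, $\hat f(x)$**
>
> Find the leaf of $x$, and its group $(q,i)$ with projector $\Pi$.
>
> For each vector $v$ in (6), compute
> $$e_v(x)=\langle v-\Pi v,\pi_ix-q\rangle+\langle\Pi v,x-q\rangle.$$
>
> Clip these numbers to $[-1,1]$, and return the value of $\Psi_q$ at them.

By (3), the first term of $e_v$ is an affine function of at most $A+1$ squared distances. The vector $\Pi v$ is a zero-sum combination of at most $(A+2)t$ training inputs, so the second term is an affine function of that many squared distances. All coefficients are precomputed for each leaf and level. Apart from solving the convex program, training takes time and memory polynomial in $m$, $T$ and $D$.

## 5. Final Remarks and Potential Future Directions

Prediction is subject to two separate limits. The labels limit how well $f$ can be known. The inputs and the time budget together limit how well even a known $f$ can be evaluated. For Lipschitz functions the first limit always dominates once the query has been located, which explains why quantization loses nothing in rate there.

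Our results concern rates in the worst case. The constants grow quickly with $d$ and $A$, the procedure takes the exponents as inputs, and we have not tested it on data. A practical version that adapts to unknown exponents would be useful. It also remains to determine the boundary case $b=\gamma+d/2$, and whether the threshold $\log^2n$ for coordinate probes can be lowered to $\ell_n$.

## Appendix A. Analysis for Flat-Netting

### A.1 Flats and Search

The first part of the next proof is a standard estimate for greedy bases (see Binev et al., 2011).

**Lemma 7** *Condition on $S_1$, and let $q\in Q_j$. Then*
$$\mathbb P\big(X\in B(q,13r_j),\ \operatorname{dist}(X,F_q)>C_1r_j^\gamma\big)\le A/m'.$$

**Proof** We first show that all points considered by Algorithm 1 lie within $C_1r_j^\gamma$ of its output. Take $q$ as the origin. By Assumption 1, these points lie within $\eta=A(13r_j)^\gamma$ of a subspace $E$ of dimension at most $A$.

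Run the algorithm for $A+1$ rounds. If it stops early, the claim is trivial. Otherwise, let $v_1,\dots,v_{A+1}$ be the selected points and $u_1,\dots,u_{A+1}$ their Gram–Schmidt orthonormalization. Let $\varrho_1\ge\dots\ge\varrho_{A+1}>0$ be their distances from the flat when selected. The greedy rule gives $|\langle v_l,u_i\rangle|\le\varrho_i$ for $i<l$, and we have
$$\varrho_lu_l=v_l-\sum_{i<l}\frac{\langle v_l,u_i\rangle}{\varrho_i}\,\varrho_iu_i.$$
By induction, $\operatorname{dist}(\varrho_lu_l,E)\le2^{l-1}\eta$. The squared projections of orthonormal vectors on $E$ sum to at most $A$. Hence
$$1\le\sum_{l=1}^{A+1}\operatorname{dist}(u_l,E)^2\le4^{A+1}\eta^2/\varrho_{A+1}^2.$$
So $\varrho_{A+1}\le C_1r_j^\gamma$, which is the claim.

Now insert $X$ into $S_2$ at a uniformly random position, and run Algorithm 1 on the enlarged sample. If $X$ is not selected, the output is still $F_q$, and the claim rules out the event in the lemma. By exchangeability, $X$ is selected with probability at most $A/(m'+1)$. ■

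**Lemma 8** *Algorithm 2 succeeds for every $x\in\mathcal X$, and takes time $O(\ell_n)$.*

**Proof** Write $j^*=j^*(x)$. Suppose a step starts at a node $q$ of level $j<j^*$ with $\|x-q\|\le6r_j$, and ends at a node $q'$ of level $i$. We claim that $\|x-q'\|\le6r_{\min(i,j^*)}$.

For a short step, $\operatorname{dist}(x,Q_{j+1})\le2r_{j+1}=r_j$. The nearest node is therefore among the candidates, and the claim follows. For a long step, $x$ is covered at level $j$, so $\operatorname{dist}(x,F_q)\le C_1r_j^\gamma\le r_i$. Thus $\|x-\bar p\|\le2r_i$, and
$$\|x-q'\|\le2\|x-\bar p\|+\operatorname{dist}(x,Q_i)\le5r_i+r_{j^*}.$$

The root is within $r_0$ of $x$. By induction, the first visited node of level at least $j^*$ is within $6r_{j^*}$ of $x$. The returned leaf is then within $7r_{j^*}$.

A short step has between $1$ and $14^dA$ candidates, so every step takes time $O(1)$. There are at most $L$ steps. If $\gamma>1$, each step from a level $j\ge C$ reaches level at least $\min\{L,(1+\gamma)j/2\}$, so there are $O(\log\log n)$ steps. ■

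Call a search *valid* if it does not depend on $S_0$ or $S_3$, and succeeds at $X$ with probability at least $1-C/m$. Algorithm 2 is valid. Put $\Delta=m^{-2\gamma/d}+(\log m)/m$.

**Lemma 9** *For a valid search and $j\le L$, we have $\mathbb P(\kappa(X)<j)\le Cr_j^{-d}/m$. Moreover, $\mathbb E\,r_{\kappa(X)}^{2\gamma}\le C\Delta$.*

**Proof** Using an $r_j/2$-net, partition $\mathcal X$ into at most $Cr_j^{-d}$ sets of diameter at most $r_j$. A set of mass $\mu$ contains $X$ and no point of $S_1$ with probability $\mu(1-\mu)^{m'}\le1/m'$. Together with Lemma 7, this shows that $X$ is uncovered at level $j$ with probability at most $Cr_j^{-d}/m$. Summing over the levels up to $j$, and adding the failure probability of the search, proves the first claim. It follows that
$$\mathbb E\,r_{\kappa(X)}^{2\gamma}\le r_L^{2\gamma}+\frac Cm\sum_{j<L}r_j^{2\gamma-d}. \tag{7}$$
The sum is at most $Cr_L^{2\gamma-d}$ if $d>2\gamma$, and at most $L$ otherwise. Since $r_L\asymp m^{-1/d}$, the second claim follows. ■

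### A.2 Risk Bound for the Fit

We use a leave-one-out argument in the manner of Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018).

**Lemma 10** *Let $\phi=(\phi',\phi'')$ be a bounded finite-dimensional feature map, where $\phi'$ has $K'$ coordinates. Let $\Theta$ be a closed convex set of parameters $\vartheta=(\vartheta',\vartheta'')$ on which $\vartheta'$ is bounded. Suppose that $g_\vartheta=\langle\vartheta,\phi\rangle$ is bounded in absolute value by $B_0$ for all $\vartheta\in\Theta$. Given $N$ i.i.d. examples, let $\hat\vartheta$ minimize $\sum_i(Y_i-g_\vartheta(X_i))^2+\|\vartheta''\|^2$ over $\Theta$. Then for every $\vartheta\in\Theta$,*
$$\mathbb E\|g_{\hat\vartheta}-f\|^2\le\|g_\vartheta-f\|^2+\frac{\|\vartheta''\|^2}{N}+4(B_0+1)^2\Big(\frac{K'}N+\mathbb E\|\phi''(X)\|^2\Big).$$

**Proof** Take $N+1$ examples, with features $\phi_i$ and squared losses $l_i$. Let $\mathcal L(\vartheta)=\sum_il_i(\vartheta)+\|\vartheta''\|^2$, and let $M$ be the matrix of its quadratic part. Put $a_i=\phi_i^\top M^+\phi_i$, noting that $\phi_i$ lies in the range of $M$.

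Let $\tilde\vartheta$ minimize $\mathcal L$ over $\Theta$. Let $\vartheta_i$ be the estimate computed without example $i$, and put $\delta=\vartheta_i-\tilde\vartheta$. The optimality of $\tilde\vartheta$, and then that of $\vartheta_i$, give
$$\delta^\top M\delta\le\mathcal L(\vartheta_i)-\mathcal L(\tilde\vartheta)\le l_i(\vartheta_i)-l_i(\tilde\vartheta)\le2(B_0+1)\sqrt{a_i\,\delta^\top M\delta}.$$
The last step bounds $|\langle\phi_i,\delta\rangle|$ by Cauchy–Schwarz. Hence $l_i(\vartheta_i)-l_i(\tilde\vartheta)\le4(B_0+1)^2a_i$, and so
$$\sum_il_i(\vartheta_i)\le\mathcal L(\vartheta)+4(B_0+1)^2\sum_ia_i. \tag{8}$$

Let $Z=(Z',Z'')$ be the matrix with rows $\phi_i$. Then $\sum_ia_i$ is the trace of $ZM^+Z^\top$, and
$$y^\top ZM^+Z^\top y=\sup_v\big\{2y^\top Zv-\|Zv\|^2-\|v''\|^2\big\}.$$
This is always at most $\|y\|^2$. It is at most $\|Z''^\top y\|^2$ when $y$ is orthogonal to the columns of $Z'$. Take the trace in an orthonormal basis adapted to the span of these columns. This gives $\sum_ia_i\le K'+\sum_i\|\phi_i''\|^2$. Finally, take expectations in (8), divide by $N+1$, and subtract $\mathbb E(Y-f(X))^2$. ■

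**Lemma 11 (Approximation)** *There are a constant $C_2$ and a function $g^*$ of the form (5), not depending on $S_0$, with the following properties. It has $|U_q|,|\Gamma_q|\le C_2$ in every cell, and $|H_{q'}|\le Cr_j^{b-\gamma}$ for every $q'\in Q_j$. Moreover, $|g^*-f|\le Ch^b$ on $G$.*

**Proof** For polynomials of bounded degree in boundedly many variables, the coefficient norm is at most $C$ times the supremum over the unit ball. The same holds for $\mathbb R^D$-valued polynomials, by taking inner products with unit vectors.

Let $U_q$ be the Taylor polynomial of $f$ at $q$ of degree $k$, restricted to $F_q$. Its coefficients are bounded. For $x\in G$ in this cell, write $p=\pi_Jx$ and $w=x-p$. Then $p\in B(0,2)$, and (4) gives $\|p-q\|\le13h$ and $\|w\|\le C_1h^\gamma$. In particular $|f(p)-U_q(p)|\le Ch^\beta$. If $\beta\le\gamma$, then $|f(x)-f(p)|\le Ch^{\gamma\min(\beta,1)}\le Ch^\beta$, and we are done.

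Suppose $\beta>\gamma$, so that $k\ge1$. Let $V_j$ be the Taylor polynomial of $\nabla f$ at $q_j$ of degree $k-1$. Set $H_{q_0}(\xi')=V_0(q_0+\xi')$, and for $j\ge1$ set
$$H_{q_j}(\xi',\xi'')=V_j(q_j+r_j\xi')-V_{j-1}(q_j+r_j\xi'-r_j^\gamma\xi'').$$
This depends only on $q_j$ and its parent. We have $H_{q_j}(\xi_j(p))=V_j(\pi_jp)-V_{j-1}(\pi_{j-1}p)$. The sum in (5) therefore telescopes to $\Gamma_q=V_J$ on $F_q$, and $|\Gamma_q|$ is bounded.

On $B(q_j,r_j)$, both $V_j$ and $V_{j-1}$ are within $Cr_j^{\beta-1}$ of $\nabla f$. Also, $V_{j-1}$ is $C$-Lipschitz on $B(0,2)$. Hence, on the unit ball,
$$\|H_{q_j}\|\le C(r_j^{\beta-1}+r_j^\gamma)\le Cr_j^{b-\gamma}.$$
The same bound is immediate for $j=0$. This bounds the coefficients of each $H_{q_j}$. Finally,
$$\begin{aligned}|f(x)-g^*(x)|&\le|f(x)-f(p)-\langle\nabla f(p),w\rangle|+|f(p)-U_q(p)|+\|\nabla f(p)-V_J(p)\|\,\|w\|\\&\le C\big(h^{\gamma\min(\beta,2)}+h^\beta+h^{\beta-1+\gamma}\big)\le Ch^b.\qquad■\end{aligned}$$

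**Lemma 12 (Integrated excess risk)** *For a valid search, $\mathbb E\|\hat g-f\|^2\le Cn^{-2s/(2s+d)}$.*

**Proof** Condition on $S_1$, $S_2$ and the search. Apply Lemma 10 to the functions $g\mathbb 1_G$. The coefficients of the $U_q$ form $\vartheta'$, so $K'\le Ch^{-d}$. The coefficients of the polynomials $\lambda_j^{1/2}H_{q'}$ form $\vartheta''$. The constraints give $B_0\le C$.

For $x\in G$ and $j\le J$, (4) gives $\|p-q_j\|\le Cr_j$ and $\operatorname{dist}(p,F_j)\le Cr_j^\gamma$. Hence $\|\xi_j(p)\|\le C$. Only one node per level is active at $x$, so $\|\phi''(x)\|^2\le Ch^{2\gamma}\sum_j\lambda_j^{-1}$. For $g^*$, Lemma 11 gives $\|\vartheta''\|^2\le C\sum_j\lambda_jr_j^{2b-2\gamma-d}$.

The contribution of $G^c$ is the same on both sides of Lemma 10. Cancelling it, and substituting the value of $\lambda_j$, we obtain
$$\mathbb E\|(\hat g-f)\mathbb 1_G\|^2\le C\Big(h^{2b}+\frac{h^{-d}}n+\frac{h^\gamma}{\sqrt n}\sum_{j=0}^Jr_j^{b-\gamma-d/2}\Big).$$
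Since $n^{-1}\asymp h^{2s+d}$ and $s\le b$, the first two terms are $O(h^{2s})$. If $b<\gamma+d/2$, then $s=b$ and the sum is $O(h^{s-\gamma-d/2})$. If $b>\gamma+d/2$, then $s=\gamma+d/2$ and the sum is $O(1)$. In both cases the third term is $O(h^{2s})$. In the excluded case the sum equals $J+1$, which accounts for the extra logarithm.

Outside $G$ we have $|\hat g-f|\le C$. By Lemma 9, $\mathbb P(X\notin G)\le Ch^{-d}/m\le Ch^{2s}$. ■

### A.3 Evaluation with Distance Probes

Projection on random landmarks goes back at least to Balcan et al. (2006). We apply it to the remainders, separately in each group.

**Lemma 13** *For each cell $q$, let $v_q$ have norm at most one and be determined by $S_0,S_1,S_2$. Writing $q=q_J(X)$, we have*
$$\mathbb E\big(e_{v_q}(X)-\langle v_q,X-q\rangle\big)^2\le C\big(\Delta/t+h^{-d}/m\big).$$

**Proof** Condition on $S_0,S_1,S_2$. Fix a group $(q,i)$ of mass $\mu_{q,i}>0$, and write $v=v_q$. For $x$ in this group,
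$$\langle v,x-q\rangle-e_v(x)=\langle v,(I-\Pi)z(x)\rangle,\qquad\|z(x)\|\le C_1r_i^\gamma.$$

Condition further on the count $N$ and on $X$ lying in the group. The remainders of $X$ and of the $N$ sample points are then i.i.d. Let $z_1,z_2,\dots$ be i.i.d. with their law, let $\Pi_l$ project on the span of $z_1,\dots,z_l$, and put $t'=\min(t,N)$. The conditional mean squared error equals
$$\frac1{t'+1}\,\mathbb E\sum_{l=0}^{t'}\langle v,(I-\Pi_l)z_{l+1}\rangle^2.$$
The vectors $(I-\Pi_l)z_{l+1}$ are mutually orthogonal and have norm at most $C_1r_i^\gamma$. By Bessel's inequality, the sum is at most $C_1^2r_i^{2\gamma}$.

Since $N$ is binomial, $\mathbb E(N+1)^{-1}\le1/(m'\mu_{q,i})$ (Györfi et al., 2002, Lemma 4.1). Summing over the groups bounds the mean squared error by
$$C_1^2\sum_{q,i}r_i^{2\gamma}\Big(\frac{\mu_{q,i}}t+\frac1{m'}\Big)\le C\Big(\frac{\mathbb E_X\,r_{i(X)}^{2\gamma}}t+\frac{h^{-d}}m\Big).$$
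Now use $i(X)\ge\kappa(X)$ and Lemma 9. ■

**Proof** [Theorem 2, item 2] By Lemma 8 and Section 4.4, the time is $O(\ell_n+t)$. This is at most $T$ for a suitable choice of constants. Clipping does not increase the error of any $e_v$, and $\Psi_q$ is $C$-Lipschitz on the cube. Lemmas 12 and 13 therefore give
$$\mathbb E\|\hat f-f\|^2\le C\big(n^{-2s/(2s+d)}+\Delta/T+h^{-d}/m\big).$$
Both $(\log m)/m$ and $h^{-d}/m$ are $O(n^{-2s/(2s+d)})$, so the right side is at most $C\Phi$. ■

### A.4 Evaluation with Coordinate Probes

We use the following standard estimate (see Clarkson et al., 2012). For a known vector $v\ne0$, draw an index $\iota$ with probability $v_\iota^2/\|v\|^2$. Then for every vector $y$,

$$\|v\|^2y_\iota/v_\iota\quad\text{has mean }\langle v,y\rangle\text{ and variance at most }\|v\|^2\|y\|^2. \tag{9}$$

All indices below are drawn during training, independently for each node and each use.

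**Lemma 14** *There is a valid search that uses only coordinate probes and takes time $O(\log^2n)$.*

**Proof** Start at the root. At a node $q$ of level $j<L$, consider the $O(1)$ candidates $q'\in Q_{j+1}\cap B(q,4r_j)$, of which there is at least one. For each, estimate
$$\|x-q'\|^2-\|x-q\|^2=\|q'-q\|^2-2\langle q'-q,x-q\rangle,$$
using a median of $C\log m$ averages of $C$ copies of (9). Move to the candidate with the smallest estimate, and return the leaf reached. The time is $O(L\log m)$.

Suppose $j<j^*(x)$ and $\|x-q\|\le3r_j$. By the Chebyshev and Hoeffding inequalities, all estimates are accurate to within $r_j^2/2$, except with probability $m^{-2}$. Some candidate is within $r_j$ of $x$. The chosen one is therefore within $\sqrt2\,r_j\le3r_{j+1}$.

Thus, except with probability $L/m^2\le C/m$, the node visited at level $j^*$ is within $3r_{j^*}$ of $x$. The later steps move a total distance of at most $\sum_{j\ge j^*}4r_j=8r_{j^*}$. ■

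**Proof** [Theorem 2, item 3] Use the search of Lemma 14 both in training and in prediction. Lemmas 9 and 12 still apply. It remains to estimate each $\langle v,x-q\rangle$ in (6). We first approximate $x$ by an iteration of randomized Kaczmarz type (Strohmer and Vershynin, 2009).

Let $F$ be the affine hull of $F_0(x),\dots,F_L(x)$. It depends only on the leaf and has dimension $a=O(\log n)$. By (4), $\operatorname{dist}(x,F)\le C_1r_{\kappa(x)}^\gamma$. Let $\Pi_F$ project on its direction space, and let $\mathbf e_\iota$ denote the standard basis vectors.

Suppose $a\ge1$, and draw $\iota$ with probability $\|\Pi_F\mathbf e_\iota\|^2/a$. For any $y$, the vector $a\,y_\iota\Pi_F\mathbf e_\iota/\|\Pi_F\mathbf e_\iota\|^2$ has mean $\Pi_Fy$ and mean squared norm at most $a\|y\|^2$. An average $\hat\Pi y$ of $2a$ independent copies therefore satisfies $\mathbb E\|\hat\Pi y-\Pi_Fy\|^2\le\|y\|^2/2$.

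Start with the leaf $p_0\in F$, and put $p_{l+1}=p_l+\hat\Pi(x-p_l)$, with fresh indices in each round. The iterates stay in $F$, and by orthogonality
$$\mathbb E\|x-p_{l+1}\|^2\le\operatorname{dist}(x,F)^2+\tfrac12\,\mathbb E\|x-p_l\|^2.$$
After $\lceil\log_2m\rceil$ rounds we have a point $\tilde p$ with $\mathbb E\|x-\tilde p\|^2\le2\operatorname{dist}(x,F)^2+1/m$. If $a=0$, take $\tilde p=p_0$.

Estimate $\langle v,x-q\rangle$ by $\langle v,\tilde p-q\rangle$ plus the average of $t$ copies of (9) with $y=x-\tilde p$. By Lemma 9, the mean squared error at $X$ is at most $C\Delta/t$.

Given the leaf and its indices, this estimate is an affine function of $O(t+\log^2n)$ coordinates of $x$. We store its coefficients at the leaf, so the iterates are never formed during prediction. The time is $O(t+\log^2n)$, and the risk bound follows as for item 2. ■

The upper bounds in item 4 follow from (2).

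## Appendix B. Lower Bounds

Throughout this appendix, $Y\in\{\pm1\}$ has conditional mean $f(X)$. The coordinate vectors are denoted by $\mathbf e_i$.

### B.1 A Family of Supports

Fix a compact set $\mathcal B\subset B(0,1/4)\subset\mathbb R^{\lceil d\rceil}$ and a probability measure $\nu$ on it, such that $\nu(B(y,r))\asymp r^d$ for $y\in\mathcal B$ and $r\le1$. For integer $d$, take the uniform measure on a cube. Otherwise take the natural measure on a product of $\lceil d\rceil$ self-similar Cantor sets of dimension $d/\lceil d\rceil$.

Given $r\le1/4$, let $y_1,\dots,y_N$ be a $4r$-net of $\mathcal B$. Then $N\asymp r^{-d}$, and the *patches* $B(y_a,2r)$ are disjoint. Their *cores* $B(y_a,r)$ have total mass at least $c$.

Fix a smooth function $\psi$ with values in $[0,1]$, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Put $\psi_a(y)=\psi((y-y_a)/r)$. For unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^M$, define

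$$\varphi(y)=\eta\sum_a\psi_a(y)\,\omega_a,\qquad\eta=r^\gamma/4.$$

The input is $X=(y,\varphi(y))$, where the *base point* $y$ has law $\nu$. We write points of the ambient space as $(y,z)$, and pad with zeros if $D>\lceil d\rceil+M$.

**Lemma 15** *The graph of $\varphi$ over $\mathcal B$ satisfies Assumption 1 with a constant $A_0(d,\gamma)$, for all $r$, $M$ and $\omega_1,\dots,\omega_N$.*

**Proof** The graph lies in $B(0,1/2)$. Since the patches are disjoint, $\|\nabla^i\varphi\|\le Cr^{\gamma-i}$ for $i\le\lceil\gamma\rceil$. In particular, $y\mapsto(y,\varphi(y))$ is bi-Lipschitz. Part (a) then follows from the bounds on $\nu$, by comparing masses of balls.

For (b) we may assume $\gamma>1$. Put $i=\lceil\gamma\rceil-1$. Then
$$\|\nabla^i\varphi(y)-\nabla^i\varphi(y')\|\le Cr^{\gamma-i}\min\{1,\|y-y'\|/r\}\le C\|y-y'\|^{\gamma-i}.$$
So $(y',\varphi(y'))$ differs by at most $C\|y-y'\|^\gamma$ from the degree-$i$ Taylor polynomial of this map at $y$. That polynomial takes values in a flat of bounded dimension through $(y,\varphi(y))$. ■

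### B.2 The Two Terms of the Tradeoff

**Lemma 16 (Time term)** *Let $D\ge4T+\lceil d\rceil$. There is a linear $f$ such that every classifier making at most $T$ probes has excess error at least $c\,m^{-\gamma/d}/\sqrt T$ for some $P\in\mathcal P_D$ with regression function $f$.*

**Proof** Choose $r\asymp m^{-1/d}$ so that every patch has mass at most $1/(2m)$. Let $M=4T$. Put $\omega_a=\mathbf e_{I_a}$, where the $I_a$ are independent and uniform on $\{1,\dots,M\}$. The function
$$f(y,z)=\frac1{4\sqrt M}\sum_{i=1}^M(-1)^iz_i$$
satisfies Assumption 2 for every $\beta$.

Let $\mathcal E$ be the event that the base point of the query lies in a core whose patch contains no base point of a training input. Then $\mathbb P(\mathcal E)\ge c$. Condition on base points for which $\mathcal E$ holds, and let $a$ be the patch of the query. Condition also on the training data and on the learner's randomness. The index $I_a$ is still uniform, and $X=(y,\eta\mathbf e_{I_a})$.

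Every training input has the form $(y',\eta'\mathbf e_i)$, with $\eta'\ge0$. Its squared distance from $X$ is
$$\|y-y'\|^2+\eta^2+\eta'^2-2\eta\eta'\,\mathbb 1[I_a=i].$$
So the answer to a distance probe is determined by a single test of the form $I_a=i$. The same is true of a coordinate probe.

Follow the execution in which every test is negative. It tests at most $T$ indices, and the output is the same for all values of $I_a$ outside them. At least $M/2-T=T$ of those values give $f(X)$ the opposite sign. The classifier thus has the wrong sign with conditional probability at least $1/4$, while $|f(X)|=\eta/(4\sqrt M)$.

The excess error, averaged over $I_1,\dots,I_N$, is therefore at least $c\eta/\sqrt M$. Some choice of these indices attains this bound. ■

**Lemma 17 (Statistical term)** *Let $D\ge Cn$. Every classifier has excess error at least $cn^{-s/(2s+d)}$ for some $P\in\mathcal P_D$, even if it knows the law of $X$ and sees the whole query.*

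**Proof** We use Assouad's method (Tsybakov, 2009). Let $M=N$ and $\omega_a=\mathbf e_a$, and draw independent uniform signs $\varsigma_a$. According as $s=\beta$, $s=2\gamma$ or $s=\gamma+d/2$, let $f(y,z)$ be
$$cr^\beta\sum_a\varsigma_a\psi_a(y),\qquad c\sum_a\varsigma_az_a^2,\qquad\text{or}\qquad\frac c{\sqrt N}\sum_a\varsigma_az_a.$$
For small $c$, each satisfies Assumption 2. For the first, argue as in Lemma 15. The second has a constant Hessian of norm $2c$, and the third has a constant gradient of norm $c$.

On the support, $|f|\le Cr^s$, and $\varsigma_a$ affects $f$ only over patch $a$. Over the core of that patch, $\varsigma_af\ge c'r^s$. Changing $\varsigma_a$ therefore changes the law of the training data by at most $Cnr^{2s+d}$ in Kullback–Leibler divergence.

Choose $r\asymp n^{-1/(2s+d)}$ so that this is at most $1/2$. Then $N\le Cn$. By Pinsker's inequality, every guess of $\varsigma_a$ is wrong with probability at least $1/4$. Integrating over the cores gives an average excess error of at least $cr^s$. ■

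Lemmas 16 and 17, with (2), prove item 1 of Theorem 2 and the lower bound in item 4.

### B.3 The Cost of Locating a Query

**Lemma 18** *For every $T\ge1$ there are $D$ and $P\in\mathcal P_D$ with the following property. Every predictor making at most $T$ probes, even one that knows $P$, has regression risk at least $e^{-CT}$ if $\gamma=1$, and at least $\exp(-C\gamma^{4T})$ if $\gamma>1$.*

**Proof** Let $\Lambda=4T$, $\epsilon_1=1/4$ and $\epsilon_{j+1}=\epsilon_j^\gamma/2$. Index the coordinates by binary strings of length at most $\Lambda$. Let $X$ be uniform on the points
$$x_a=\sum_{j=1}^\Lambda\epsilon_j\mathbf e_{a_1\dots a_j},\qquad a\in\{0,1\}^\Lambda,$$
which lie in $B(0,1/2)$. Two strings that first differ at position $j$ give points at distance $\delta_j=(2\sum_{i=j}^\Lambda\epsilon_i^2)^{1/2}$. We have $\epsilon_j\le\delta_j\le2\epsilon_j$ and $\delta_{j+1}\le\delta_j/2$, where $\delta_{\Lambda+1}=0$.

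Consider a ball $B(x_a,r)$ containing more than one of these points, and let $j$ be least with $\delta_j\le r$. The ball contains exactly the strings that share the first $j-1$ bits of $a$. At most $1+\log_2(r/\epsilon)$ positions $i\ge j$ have $\delta_i>\epsilon$, so an $\epsilon$-packing of the ball has at most $2r/\epsilon$ points. The ball also splits into two clusters of diameter $\delta_{j+1}\le\epsilon_j^\gamma\le r^\gamma$. It therefore lies within $r^\gamma$ of a line through $x_a$. Thus Assumption 1 holds.

Let $f(x)=\frac14\,2^{-\Lambda/2}\sum_a(-1)^{a_\Lambda}\langle x,\mathbf e_a\rangle$, where the sum is over strings of length $\Lambda$. This satisfies Assumption 2, and $f(x_a)=\frac14(-1)^{a_\Lambda}2^{-\Lambda/2}\epsilon_\Lambda$.

A probe of either kind can be simulated by a stronger one: name a string, and learn the bits of $a$ up to and including its first disagreement with that string. Given the bits revealed so far, the others are uniform. Each such probe reveals at most two new bits in expectation. By Markov's inequality, the last bit is still hidden after $T$ probes with probability at least $1/2$. The risk is therefore at least $c\,2^{-\Lambda}\epsilon_\Lambda^2$. Finally, $\log(1/\epsilon_\Lambda)$ is $O(\Lambda)$ if $\gamma=1$, and $O(\gamma^\Lambda)$ if $\gamma>1$. ■

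## Appendix C. Remaining Proofs

**Proof** [Corollary 3] For item 1, apply Theorem 2 with $T\asymp\ell_n+\tau$. Conversely, Lemma 16 forces $T\ge c\tau$, and Lemma 18 forces $T\ge c\ell_n$.

For item 2, either apply Theorem 2 with $T\asymp\tau+\log^2n$, or use Lemma 14 and evaluate (6) exactly in time $O(D)$. Conversely, if $D\ge4T+\lceil d\rceil$, then Lemma 16 forces $T\ge c\tau$. Otherwise $T\ge cD$, since at least one probe is needed. ■

**Proof** [Proposition 4] Take $r$ and $\mathcal E$ as in Lemma 16, and let $M=\lceil CT\log(W+T)\rceil$. Draw $\omega_1,\dots,\omega_N$ and $v$ independently and uniformly from the unit sphere of $\mathbb R^M$. Put $f(y,z)=\langle v,z\rangle/4$.

Condition on base points for which $\mathcal E$ holds, on the training inputs, and on the learner's randomness. This fixes the $W$ centers. The vector $v$ and the direction $\omega$ of the query's patch remain independent and uniform. Since $\|\omega\|=1$, the answer to any probe is determined by $\langle\zeta,\omega\rangle$, for some $\zeta$ in a fixed list of at most $W+M$ vectors.

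Call a unit vector *spread* if its projection on the span of any $T$ vectors of the list has squared norm at most $1/2$. The unit sphere of such a span has a $1/2$-net of size at most $5^T$. For a unit vector $u$, we have $\mathbb P(\langle v,u\rangle\ge8^{-1/2})\le e^{-M/16}$ (Ball, 1997, Lemma 2.2). So a uniform unit vector fails to be spread with probability at most $(5(W+M))^Te^{-M/16}\le1/4$. Both $v$ and $\omega$ are therefore spread with probability at least $1/2$.

Now reveal $v$, the labels, and the probed inner products. Let $\Pi$ project on the span of the probed vectors. By rotation invariance, $(I-\Pi)\omega$ is conditionally uniform on a sphere in the orthogonal complement of that span. The conditional variance of $\langle v,\omega\rangle$ is thus at least
$$(1-\|\Pi v\|^2)(1-\|\Pi\omega\|^2)/M.$$
This is at least $1/(4M)$ when both vectors are spread. The average risk is therefore at least $c\eta^2/M$. ■

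**Proof** [Corollary 5] For the upper bounds, decrease $L$ if necessary to the largest level with $r_L^\gamma\ge8\sigma$. The condition on $\sigma$ ensures that $L\ge J$. Appendix A uses Assumption 1(a) only for $\epsilon\ge r_L/2\ge4\sigma$, and Assumption 1(b) only for $r\ge r_L$. In these ranges both parts hold for $\mathcal X$ with a larger constant $A$, as one sees by moving each point to the structured set. The only other change is in (7), where now $r_L^{2\gamma}\le C(m^{-2\gamma/d}+\sigma^2)$.

The earlier lower bounds still apply. To obtain the term $\sigma^2/T$, let $X=(y,\sigma\mathbf e_I)$, where $I$ is uniform on $\{1,\dots,4T\}$ and drawn afresh for each input. The index of the query is independent of the training data. The argument of Lemma 16 then applies with $\sigma$ in place of $\eta$. ■

## References

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47, 2019.

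W. Allard, G. Chen, and M. Maggioni. Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis. *Applied and Computational Harmonic Analysis*, 32, 2012.

S. Arya, D. Mount, A. Vigneron, and J. Xia. Space-time tradeoffs for proximity searching in doubling spaces. arXiv:2611.36466, 2026. Preliminary version in *ESA*, 2008.

M.-F. Balcan, A. Blum, and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 65, 2006.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

P. Bickel and B. Li. Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series*, 54, 2007.

P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis*, 43, 2011.

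B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. In *NIPS*, 2016.

N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Efficient learning with partially observed attributes. *JMLR*, 12, 2011.

N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *COLT*, 2015.

V. Chandrasekaran and M. Jordan. Computational and statistical tradeoffs via convex relaxation. *PNAS*, 110, 2013.

K. Clarkson, E. Hazan, and D. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 59, 2012.

A. Cotter, S. Shalev-Shwartz, and N. Srebro. Learning optimally sparse support vector machines. In *ICML*, 2013.

K. Efremenko, A. Kontorovich, and M. Noivirt. Fast and Bayes-consistent nearest neighbors. In *AISTATS*, 2020.

M. Fernandez, D. Woodruff, and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In *ICML*, 2019.

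A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning: Implications to exp-concave empirical risk minimization. *JMLR*, 18, 2018.

L. Gottlieb, A. Kontorovich, and R. Krauthgamer. Efficient regression in metric spaces via approximate Lipschitz extension. *IEEE Transactions on Information Theory*, 63, 2017.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

M. Herold, D. Nanongkai, J. Spoerhase, N. Varma, and Z. Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.

T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. In *NIPS*, 2015.

S. Kpotufe. Fast, smooth and adaptive regression in metric spaces. In *NIPS*, 2009.

S. Kpotufe and N. Verma. Time-accuracy tradeoffs in kernel prediction: Controlling prediction quality. *JMLR*, 18, 2017.

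R. Krauthgamer and J. Lee. Navigating nets: Simple algorithms for proximity search. In *SODA*, 2004.

R. Krauthgamer and J. Lee. The black-box complexity of nearest-neighbor search. *Theoretical Computer Science*, 348, 2005.

W. Liao, M. Maggioni, and S. Vigogna. Multiscale regression on unknown manifolds. arXiv:2101.05119, 2021.

J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24, 2024.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 2009.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Urner, S. Ben-David, and S. Shalev-Shwartz. Access to unlabeled data can speed up prediction time. In *ICML*, 2011.

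L. Xue and S. Kpotufe. Achieving the time of 1-NN, but the accuracy of $k$-NN. In *AISTATS*, 2018.

A. Yao and F. Yao. The complexity of searching an ordered random table. In *FOCS*, 1976.
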